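# Sharp iteration counts for Krylov-accelerated two-level multigrid reduction-in-time applied to linear advection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multigrid reduction-in-time (MGRIT) with modified semi-Lagrangian coarse-grid operators solves many method-of-lines discretizations of linear advection quickly. It deteriorates near the CFL limit of some explicit schemes, and for schemes of even order. De Sterck, Falgout, Krzysik and Schroder suggested an outer GMRES iteration as a remedy for the first problem. We determine, up to constant factors, what an outer iteration can achieve in both. We consider two-level MGRIT with a fixed, exactly applied coarse-grid operator, for periodic constant-speed advection on a bounded time interval. Iteration counts refer to the worst initial residual, and the coarsening factor $m$ is sufficiently large.

For odd-order schemes whose CFL limit is set by an oscillatory mode, no Krylov method converges uniformly up to the limit. For strictly damped dispersive schemes of even order $p$, by contrast, acceleration gives mesh-independent convergence if the correction stencil has the stable bias. On fine meshes, GMRES with F-relaxation then needs $\Theta(m^{\kappa_*/(p+1)})$ iterations, where $\kappa_*\approx1.450$ does not depend on the scheme. With FCF-relaxation, its iteration count is proportional to the number of coarse time points. Conjugate gradients on the normal equations needs only $O(m^{1/(p+1)})$ iterations. This order is optimal over all Krylov methods and all coarse-grid operators made of one shift, one stencil of bounded width and one solve of bounded width. We also obtain sharp counts for a class of direct implicit coarse-grid operators.

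**Keywords** parallel-in-time · MGRIT · Parareal · advection equation · GMRES · lower bounds

**Mathematics Subject Classification** 65F10 · 65M22 · 65M55 · 30E10

## 1 Introduction

MGRIT [6] and Parareal [7] are efficient for diffusive problems, but they converge poorly for advection when the coarse-grid operator is a direct discretization of the PDE. One cause is the poor correction of smooth characteristic components [3], a difficulty known from spatial multigrid [8]. Better operators were first found by numerical optimization [4], and then by adding a truncation error correction to a semi-Lagrangian step [2]. De Sterck, Falgout, Krzysik and Schroder [1] carried this construction over to method-of-lines schemes, and it has since been applied to nonlinear conservation laws [5].

Three limitations appear in [1].

- For higher-order explicit schemes, convergence degrades near the CFL limit. Only isolated spatial modes are responsible, so [1, Sec. 6.3.3] suggests, by analogy with [11], that an outer GMRES iteration may restore it.
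- The modified operators are ineffective for schemes of even order [1, Sec. 6.4].
- Rediscretization of odd order $p$ has a convergence factor of at least about $1-m^{-p}$ at large coarse-grid CFL numbers [1, Thm. 1].

All three concern MGRIT as a stationary iteration, as do the sharp two-level theories [3, 9, 10]. They leave open whether the same operators are good preconditioners.

This paper answers that question with matching upper and lower bounds, summarized in Table 1. The suggested remedy fails at the CFL limit, but it succeeds for even orders. There, however, GMRES is slower by a power of $m$ than conjugate gradients on the normal equations (CGNR). For large $m$, it also loses mesh independence under the FCF-relaxation favoured in [1].

**Table 1.** Worst-case two-level iteration counts for a fixed tolerance and large $m$, up to constant factors and under the hypotheses of the stated theorems. Here $N$ is the number of coarse time steps. In the first row, $\delta=O(c_{\max}-c)$ is the damping per step of the least damped oscillatory mode, and $m\delta$ is small. The exponents are $\kappa_*\approx1.450$ and $\kappa_H>1$.

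| Scheme and coarse-grid operator | Best acceleration | GMRES, F | GMRES, FCF |
|---|---|---|---|
| Odd $p$ near the CFL limit, modified (Thm. 1) | $\min\{N,1/(m\delta)\}$ | at least as many | at least as many |
| Even $p$, modified (Thm. 2) | $\min\{N,m^{1/(p+1)}\}$ | $\min\{N,m^{\kappa_*/(p+1)}\}$ | $N$ |
| Odd $p$, direct and L-stable (Thm. 4) | $\min\{N,m^p\}$ | $\min\{N,m^{p\kappa_H}\}$ | $N$ |

Nguyen and Grigori [12] accelerated Parareal with GMRES and observed gains for advection-reaction-diffusion problems. The closest theoretical precedent we know is Nevanlinna's study of the limits of accelerating waveform relaxation [13]. Our use of Toeplitz symbols and Green's functions follows [14, 15]. Matrices on which CGNR outperforms GMRES appear in [16], and the role of causality in all-at-once iterations is discussed in [17]. To our knowledge, the counts in Table 1 are new. So is the general lower bound behind them, which holds on finite grids and allows coarse-grid solves both forwards and backwards in time.

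Section 2 defines the problem and the solvers, and Section 3 describes the discretizations. Section 4 develops the convergence framework, whose longer proofs are in the appendices. Sections 5, 6 and 7 treat the three rows of Table 1. Section 8 concludes.

## 2 Preliminaries

### 2.1 Model problem

After scaling the wave speed to one, the problem is
$$u_t+u_x=0,\qquad (x,t)\in(-1,1)\times(0,T],$$
with periodic boundary conditions. The mesh has $n_x$ points in space and $n_t=mN$ time steps of size $2c/n_x$, where $c$ is the CFL number. We admit every mesh whose final time is at most $T$. The *grid frequencies* are the multiples of $2\pi/n_x$ in $[-\pi,\pi)$. Their spacing satisfies
$$\frac{2\pi}{n_x}\le\frac{\pi T}{c\,mN}.\tag{1}$$

The fine- and coarse-grid time-stepping operators $\Phi$ and $\Psi$ are real circulant matrices with symbols $\lambda(\omega)$ and $\mu(\omega)$. All norms are Euclidean, and $\tau\in(0,1/4]$ is the relative residual tolerance.

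The constants in $O(\cdot)$, $\lesssim$ and $\asymp$, and the thresholds $m_0$, never depend on $m$, $N$, $n_x$ or $\tau$. They may depend on the discretization, on $T$, and on the parameters $\nu$ and $d$ below. Except in Section 5, they may also depend on $c$.

### 2.2 Algorithmic description of accelerated MGRIT

Let $Z$ be the $N\times N$ lower shift matrix. Eliminating the F-points leaves a system with matrix $A$, which MGRIT approximates by $B$:
$$A=I-Z\otimes\Phi^m,\qquad B=I-Z\otimes\Psi .$$
A product with $A$ is a parallel fine-grid sweep, and a solve with $B$ is a sequential coarse-grid sweep. Two-level MGRIT with F(CF)$^\nu$-relaxation has the preconditioned matrix [6, 9]
$$T_\nu=I-(I-B^{-1}A)(I-A)^\nu .$$
The case $\nu=0$ is Parareal. We precondition on the right, which gives the same matrix because $A$ and $B$ commute.

Let $\mathcal P_k$ be the set of real polynomials $q$ of degree at most $k$ with $q(0)=1$. Given the initial residual $r_0$, the $k$th GMRES iterate minimizes $\|q(T_\nu)r_0\|$ over $\mathcal P_k$. The $k$th CGNR iterate minimizes $\|q(T_0T_0^\top)r_0\|$. We write $k^{(\nu)}_{\rm GMRES}$ and $k_{\rm CGNR}$ for the least $k\ge1$ at which these minima are at most $\tau\|r_0\|$ for every $r_0$.

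**Definition 1 (Arbitrary acceleration).** Let $V_0(r_0)=\{(I\otimes C)r_0: C\text{ real circulant}\}$ and
$$V_{k+1}=V_k+AV_k+A^\top V_k+B^{-1}V_k+B^{-\top}V_k .$$
Then $k_{\rm opt}$ is the least $k\ge1$ such that, for every $r_0$, some $u\in V_k(r_0)$ satisfies $\|r_0-Au\|\le\tau\|r_0\|$.

This covers weighted or varying relaxation, restarted and flexible GMRES, Anderson acceleration, and methods that use transposes. It even allows the coefficients to be optimized separately for each spatial frequency. It excludes methods that change $\Psi$ during the iteration. Counting sweeps, and using $(I-T_\nu)^N=0$, gives
$$k_{\rm opt}\le(\nu+2)\,k^{(\nu)}_{\rm GMRES}\le(\nu+2)N,\qquad k_{\rm opt}\le4k_{\rm CGNR}.\tag{2}$$

## 3 Discretizations and the modified coarse-grid operators from [1]

### 3.1 Method-of-lines discretization

Let $\ell(\omega)$ be the symbol of the upwind difference U$p$ of [1], and let $R$ be the stability function of a Runge–Kutta method of order $p$. Then $\lambda=R(-c\ell)$. In Fourier form, [1, Lem. 3] reads
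$$\log\lambda(\omega)=-ic\omega+\hat e\,(i\omega)^{p+1}+O(\omega^{p+2}),\qquad \hat e=c\,\hat e_{\rm FD}+(-c)^{p+1}\hat e_{\rm RK},\tag{3}$$
with the error constants of [1, Table 1]. Let $r$ be the even number among $p+1$ and $p+2$. For these stencils, $\operatorname{Re}\ell$ is a positive multiple of $\sin^r(\omega/2)$; see, e.g., [20].

**Assumption 1 (Strict damping).** We have $\hat e\ne0$, and $|\lambda(\omega)|\le\exp(-\gamma\omega^r)$ on $[-\pi,\pi]$ for some $\gamma>0$.

The inequality holds for every A-stable method. Indeed, the Schwarz–Pick lemma gives $1-|R(z)|\gtrsim|\operatorname{Re}z|$ on bounded subsets of the left half-plane.

The assumption also holds for ERK2+U2 at every $c$ below its limit $1/2$. There $\hat e=c/3+c^3/6$ and, with $y=1-\cos\omega$,
$$1-|\lambda|^2=cy^2\big[2-2cy^2+c^2y(2+3y)-\tfrac14c^3(2+3y)^2\big].$$
The bracket is concave in $y$, and it is positive at $y=0$ and $y=2$.

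### 3.2 Modified coarse-grid operator

Let $S(\omega)$ be the symbol of the order-$p$ semi-Lagrangian scheme over $m$ time steps. By [1, Sec. 3],
$$|S|\le1,\qquad \log S(\omega)=-imc\omega-\hat f\,(i\omega)^{p+1}+O(\omega^{p+2}).\tag{4}$$
The function $e^{imc\omega}S(\omega)$ is a sum of $p+1$ exponentials with bounded weights and exponents. Hence $\hat f$ and all Taylor remainders are bounded uniformly in $m$. In both (3) and (4), the real part is even in $\omega$ and the imaginary part is odd.

The modified operator of [1] has the symbol
$$\mu=\frac{S}{1-\varphi D},\qquad\varphi=m\hat e+\hat f,\qquad D=\big(2i\sin\tfrac\omega2\big)^{p+1}\times\begin{cases}1,&p\text{ odd},\\ e^{\mp i\omega/2},&p\text{ even}.\end{cases}\tag{5}$$
For even $p$, the sign is the bias of the difference stencil. We always take the *stable bias*, for which $\operatorname{Re}(\varphi D)\le0$. When $(-1)^{p/2}\varphi<0$, this is the left bias used in [1]. That is the case for ERK2+U2 and ERK4+U4 with large $m$.

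## 4 Convergence framework

At a frequency $\omega$, write $a=\lambda^m(\omega)$ and $b=\mu(\omega)$. The spatial Fourier transform splits $T_\nu$ into blocks $t_\nu(Z)$, where
$$t_\nu(z)=\frac{1-bz-a^\nu(a-b)z^{\nu+1}}{1-bz},\qquad t_0(z)=\frac{1-az}{1-bz}.$$
If $0<\omega<\pi$, any $v\in\mathbb C^N$ is the component at $\omega$ of a real residual supported on the frequencies $\pm\omega$. Lower bounds may therefore be proved in a single block.

The first lemma concerns a weakly damped mode that $\Psi$ does not reproduce. Up to a constant, no acceleration removes this mode faster than relaxation alone.

**Lemma 1 (Lower bound for arbitrary acceleration).** Let $0<\eta\le1$. Suppose that at some grid frequency in $(0,\pi)$,
$$1-\eta/4\le|a|\le1,\qquad\big|b-a/|a|\big|\ge\eta .$$
Then, with $1/0=\infty$ and a constant $C_\eta>0$ depending only on $\eta$,
$$k_{\rm opt}\ge C_\eta\min\Big\{N,\frac{|\log\tau|}{1-|a|}\Big\}.$$

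*Proof.* See Appendix A. ∎

For GMRES, the relevant quantity is
$$e_k=\min_{q\in\mathcal P_k}\ \max_{|z|\le1}|q(t_\nu(z))| .$$
In general, worst-case GMRES can be much faster than the best polynomial chosen independently of $r_0$ [18]. The next lemma excludes this here.

**Lemma 2 (GMRES on a finite grid).** Suppose that $|b|\le b_0<1$ at a grid frequency in $(0,\pi)$, and that
$$N\ge4k\big\lceil\nu+(1+b_0)/(1-b_0)\big\rceil .$$
Then some $r_0\ne0$ satisfies $\|q(T_\nu)r_0\|\ge\frac12e_k\|r_0\|$ for all $q\in\mathcal P_k$.

*Proof.* See Appendix B. ∎

For $|a|,|b|<1$, define
$$\alpha=\frac{1-|a|^2}{|1-\bar ab|},\qquad\beta=\frac{1-|b|^2}{|1-\bar ab|},\qquad\vartheta=\arg(1-\bar ab),\qquad\kappa(\vartheta)=\frac{\pi}{\pi-2|\vartheta|}.$$
Note that $|\sin\vartheta|\le|b|$ and $\cos\vartheta\ge\beta/2$. The image of the closed unit disc under $t_0$ is $\{t:|1-t|\le|a-bt|\}$. Expanding the squares identifies it as the disc
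$$K=\{t:\ \beta|t|^2-2\operatorname{Re}(te^{i\vartheta})+\alpha\le0\}.\tag{6}$$
When $\alpha$ is small, $K$ passes close to the origin and is tilted by the angle $\vartheta$. Its mirror image, which belongs to $-\omega$, is tilted the other way. The origin thus lies in a corner of opening about $\pi-2|\vartheta|$. This corner produces the exponents in Table 1.

**Lemma 3 (Lower bounds on $e_k$).** Let $|a|,|b|<1$.

(i) If $\nu=0$ and $\sigma:=\alpha\beta/\cos^2\vartheta\le1/2$, then $e_k\ge\exp(-3k\sigma^{\kappa(\vartheta)})$.

(ii) If $\nu\ge1$ and $|a|^\nu|a-b|>1$, then $e_k=1$.

*Proof.* (i) The disc $K$ has centre $e^{-i\vartheta}/\beta$ and radius $\sqrt{1-\alpha\beta}/\beta$. Its boundary meets the real axis at the roots $0<t_-<t_+$ of $\beta t^2-2t\cos\vartheta+\alpha$. Since $t_-t_+=\alpha/\beta$ and $t_+\ge\cos\vartheta/\beta$, we have $t_-/t_+\le\sigma$.

The angle of intersection $\theta_0\in(0,\pi/2]$ satisfies $\cos\theta_0=|\sin\vartheta|/\sqrt{1-\alpha\beta}$. Hence $\kappa':=\pi/(2\theta_0)\ge\kappa(\vartheta)$.

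Let $K'$ be the union of $K$ and its mirror image. The map $w=(t-t_-)/(t-t_+)$ takes the exterior of $K'$ onto the sector $|\arg w|<\theta_0$. Therefore $\phi=(1+w^{\kappa'})/(1-w^{\kappa'})$ maps it conformally onto $|\phi|>1$, with $\phi(\infty)=\infty$. A real polynomial has the same maximum modulus on $K$ as on $K'$. For $q\in\mathcal P_k$, the maximum principle applied to $q/\phi^k$ gives
$$\max_K|q|\ge\phi(0)^{-k}\ge\Big(\frac{1-\sigma^{\kappa(\vartheta)}}{1+\sigma^{\kappa(\vartheta)}}\Big)^k\ge\exp(-3k\sigma^{\kappa(\vartheta)}).$$

(ii) The product of the roots of the numerator of $t_\nu$ has modulus $1/(|a|^\nu|a-b|)<1$. So $t_\nu$ vanishes at a point of the unit disc, and $q\circ t_\nu$ equals one there. ∎

**Lemma 4 (Upper bounds).** Let $\lambda(0)=\mu(0)=1$ and $\alpha_0,\beta_0\in(0,1]$. Suppose that $|a|,|b|<1$, $\alpha\ge\alpha_0$ and $\beta\ge\beta_0$ for all $0<\omega\le\pi$. Then, with an absolute constant $C$,
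$$k_{\rm CGNR}\le\frac{C|\log\tau|}{\alpha_0\beta_0}.$$
If also $|\vartheta|\le\vartheta_0<\pi/2$ for these $\omega$, then
$$k^{(0)}_{\rm GMRES}\le C|\log\tau|\Big(\frac{8e}{\alpha_0\beta_0}\Big)^{\kappa(\vartheta_0)}.$$

*Proof.* See Appendix C. ∎

These bounds match when $\bar ab$ has a limiting shape as $m\to\infty$. Call a continuous function $H$ on $(0,\infty)$ a *profile* if $|H|<1$, if $|1-H|>1$ somewhere, and if $|\arg(1-H)|$ attains a positive maximum $\vartheta_H$. We put $\kappa_H=\kappa(\vartheta_H)>1$.

**Proposition 1 (Sharp counts).** Let $H$ be a profile, let $0<\epsilon=\epsilon(m)\to0$, and let $\lambda(0)=\mu(0)=1$. Suppose that the following hold for large $m$.

(P1) For $0<\omega\le\pi$, we have $|a|,|b|<1$, $\alpha\gtrsim\epsilon$, $\beta\gtrsim1$ and $|\vartheta|\le\vartheta_H+O(\epsilon)$.

(P2) For each fixed $x>0$ and large $m$ and $N$, some grid frequency in $(0,\pi)$ has $1-|a|=O(\epsilon)$ and $\bar ab=H(x)+O(\epsilon+1/N)$.

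Then, for each fixed $\nu\ge1$, all $m\ge m_0$ and all meshes,
$$\begin{aligned}k_{\rm opt}&\asymp\min\{N,\epsilon^{-1}|\log\tau|\},&\qquad k_{\rm CGNR}&\lesssim\epsilon^{-1}|\log\tau|,\\ k^{(0)}_{\rm GMRES}&\asymp\min\{N,\epsilon^{-\kappa_H}|\log\tau|\},&k^{(\nu)}_{\rm GMRES}&\asymp N.\end{aligned}\tag{7}$$

*Proof.* The upper bounds follow from (2), Lemma 4 and $\epsilon^{-O(\epsilon)}=O(1)$. For the lower bounds we may assume that $N$ is large, because all counts are at least one.

Apply (P2) at a maximizer of $|\arg(1-H)|$. At the resulting frequency, $|b|\le b_0$ for a constant $b_0<1$. Lemma 1 with $\eta=1-b_0$ gives the bound on $k_{\rm opt}$. If $N\le1/\epsilon$, this and (2) also give the bound on $k^{(0)}_{\rm GMRES}$.

If $N>1/\epsilon$, then $\kappa(\vartheta)=\kappa_H+O(\epsilon)$. Moreover,
$$\sigma=\frac{(1-|a|^2)(1-|b|^2)}{(\operatorname{Re}(1-\bar ab))^2}=O(\epsilon).$$
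By Lemmas 2 and 3(i), the count $k=k^{(0)}_{\rm GMRES}$ satisfies either $k\gtrsim N$ or $\frac12\exp(-Ck\epsilon^{\kappa_H})\le\tau$. This is the claimed bound.

Finally, apply (P2) at a point where $|1-H(x)|>1$. There $|b|$ is again bounded away from one, and
$$|a|^\nu|a-b|=|1-H(x)|+O(\epsilon+1/N)>1 .$$
Lemmas 2 and 3(ii) show that GMRES cannot reduce some residual by more than one half unless $k\gtrsim N$. ∎

## 5 On the inadequacy of acceleration near the CFL limit

Consider an explicit scheme of odd order. Let $c_{\max}\in(0,\infty)$ be the largest number such that $|\lambda|\le1$ for all $c\in(0,c_{\max}]$. We assume that smooth modes are still damped at the limit:
$$(-1)^{(p+1)/2}\,\hat e(c_{\max})<0.\tag{8}$$
By (3), we can then fix $\omega_0,\gamma>0$ such that $|\lambda|\le\exp(-\gamma\omega^{p+1})$ for $|\omega|\le\omega_0$ and all $c$ near $c_{\max}$. Define
$$\delta(c)=1-\max_{\omega_0\le\omega\le\pi}|\lambda(\omega)| .$$
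This function is Lipschitz near $c_{\max}$ and nonnegative up to $c_{\max}$. It is negative at points arbitrarily close to $c_{\max}$ on the right. Hence $0\le\delta\lesssim c_{\max}-c$ for $c\le c_{\max}$, so the limit is set by an oscillatory mode.

**Theorem 1.** Let $p$ be odd, assume (8), and let $\Psi$ be the modified operator (5). There are $c_1<c_{\max}$, $m_0$ and $\epsilon_0>0$ such that
$$k_{\rm opt}\asymp\min\Big\{N,\frac{|\log\tau|}{m\delta}\Big\}$$
on every mesh, uniformly for $c\in[c_1,c_{\max}]$, $m\ge m_0$ and $m\delta\le\epsilon_0$. If moreover $\delta>0$, then $k_{\rm CGNR}\lesssim|\log\tau|/(m\delta)$.

*Proof.* Choose $c_1$ and $m_0$ so that the sign in (8) persists on $[c_1,c_{\max}]$ and $m|\hat e|\ge2|\hat f|$ there. Then
$$b=\frac{S}{1+x},\qquad x=|\varphi|\big(2\sin\tfrac\omega2\big)^{p+1}\asymp m\omega^{p+1}.$$

For the lower bound we may assume that $N$ is large. Take the largest grid frequency strictly below a maximizer in the definition of $\delta$. By (1), it exceeds $\omega_0/2$, so $|b|\le b_0$ for a constant $b_0<1$. Also by (1),
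$$1-|a|\le m(1-|\lambda|)\le m\delta+O(1/N).$$
For small $\epsilon_0$, Lemma 1 applies with $\eta=1-b_0$ and gives the lower bound.

For the upper bound, (2) settles the case $\delta=0$, so let $\delta>0$. Both $a$ and $b$ lie within $O(x)$ of $e^{-imc\omega}$. Hence
$$|1-\bar ab|\lesssim\min\{1,x\}\lesssim1-|b|^2,$$
and so $\beta\gtrsim1$. For $\omega\le\omega_0$ we have $1-|a|^2\gtrsim\min\{1,x\}$. For $\omega\ge\omega_0$ we have $1-|a|^2\ge1-e^{-m\delta}\gtrsim m\delta$. Thus $\alpha\gtrsim m\delta$ throughout, and Lemma 4 and (2) finish the proof. ∎

For ERK3+U3, the example examined in [1, Sec. 6.3.3], we have $\hat e=-c/12-c^4/24$ and $|\hat f|\le3/128$. Theorem 1 therefore holds for every $m\ge2$. For fixed $m$ and sufficiently fine meshes, the iteration count of any acceleration grows at least like $1/(c_{\max}-c)$. At the limit it is proportional to $N$. An outer GMRES iteration thus cannot restore uniformly fast convergence. Although the offending modes are isolated in space, each one contributes a whole disc (6) to the problem that GMRES must solve.

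**Remark 1 (ERK5+U5).** With the constants of [1, Table 1], $\hat e$ changes sign for this scheme at $c\approx1.939$. This is slightly below the limit $1.966$ listed in [1, Table 2], so smooth modes are weakly unstable in between. We do not claim that Theorem 1 covers this scheme.

## 6 Dispersive discretizations (even $p$)

### 6.1 Acceleration of the modified coarse-grid operator

For even $p$, the profile turns out to be $H_*(x)=e^{-ix}/(1-ix)$ or its conjugate, whatever the scheme. Its angle and exponent are
$$\vartheta_*=\max_{x>0}\Big|\arctan\frac{\sin x-x\cos x}{1+x^2-\cos x-x\sin x}\Big|,\qquad\kappa_*=\frac{\pi}{\pi-2\vartheta_*}.$$
The fraction tends to zero as $x\to0$ and as $x\to\infty$, and it exceeds $1/2$ at $x=\pi/2$. Also, $\operatorname{Re}H_*(\pi)<0$. So $H_*$ is a profile, with $\tan\vartheta_*>1/2$. Numerical maximization gives $\vartheta_*\approx0.4876$ and $\kappa_*\approx1.450$; the proofs do not use these digits.

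**Theorem 2.** Let $p$ be even, let Assumption 1 hold, and let $\Psi$ be the operator (5) with the stable bias. For each fixed $\nu\ge1$, all $m\ge m_0$ and all meshes,
$$\begin{aligned}k_{\rm opt}&\asymp\min\{N,m^{1/(p+1)}|\log\tau|\},&\qquad k_{\rm CGNR}&\lesssim m^{1/(p+1)}|\log\tau|,\\ k^{(0)}_{\rm GMRES}&\asymp\min\{N,m^{\kappa_*/(p+1)}|\log\tau|\},&k^{(\nu)}_{\rm GMRES}&\asymp N.\end{aligned}$$

*Proof.* We verify (P1) and (P2) with $\epsilon=m^{-1/(p+1)}$. For $0<\omega\le\pi$, put
$$x=(-1)^{p/2}\varphi\,\big(2\sin\tfrac\omega2\big)^{p+1},\qquad W=|x|\omega+x^2 .$$
For large $m$, the sign of $x$ is fixed and $|x|\asymp m\omega^{p+1}$. Equivalently, $\omega\asymp\epsilon|x|^{1/(p+1)}$. The stable bias gives
$$1-\varphi D=1+|x|\sin\tfrac\omega2-ix\cos\tfrac\omega2.\tag{9}$$
Together with Assumption 1, this implies
$$|b|^2\le\frac1{1+2|x|\sin\frac\omega2+x^2},\qquad1-|a|^2\gtrsim\min\{1,|x|\omega\}.\tag{10}$$
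Fix any $X\ge4$.

*The range $|x|>X$.* Here $|b|\le1/4$ and $|x|\omega\gtrsim\epsilon$. So $\alpha\gtrsim\epsilon$, $\beta\gtrsim1$ and $|\vartheta|\le\arcsin\frac14<\vartheta_*$.

*The range $|x|\le X$.* Here $\omega=O(\epsilon)$ and $1-|a|=O(m\omega^{p+2})=O(\epsilon)$. The quantity $(i\omega)^{p+1}$ is imaginary. Hence (3), (4) and parity give
$$\log(\bar aS)=-ix+O(|x|\omega)+i\,O(|x|\omega^2),$$
with real remainders. Dividing $\bar aS$ by (9), we obtain
$$\bar ab=\frac{e^{-ix}}{1-ix}+O(\epsilon),\qquad\log|\bar ab|=O(W),\qquad\arg(\bar ab)=O\big((\omega+|x|)W\big).\tag{11}$$
The last estimate uses that the argument of (9) is $-x+O(|x|\omega^2+x^2\omega+|x|^3)$.

By (10), $\operatorname{Re}(1-\bar ab)\ge1-|b|\gtrsim W$. With (11), this gives $|1-\bar ab|\asymp W$, and hence
$$\beta\gtrsim1,\qquad\alpha\gtrsim\frac{\omega}{\omega+|x|}\gtrsim\epsilon,\qquad|\tan\vartheta|\lesssim\omega+|x| .$$
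The last bound shows that $|\vartheta|\le\vartheta_*$ for $|x|\le x_0$, if $x_0>0$ is a small constant and $m$ is large. For $x_0\le|x|\le X$, the first estimate in (11) gives $|\vartheta|\le\vartheta_*+O(\epsilon)$. This proves (P1).

Finally, $|dx/d\omega|\lesssim m$. By (1), the values of $x$ at adjacent grid frequencies differ by $O(1/N)$. Since $X$ was arbitrary, (11) gives (P2) with $H_*$ or its conjugate, according to the sign of $x$. Proposition 1 now applies. ∎

**Remark 2 (Small coarsening factors).** Mesh independence does not require large $m$. Fix any $m$ with $\varphi\ne0$. By (10), both $1-|a|^2$ and $1-|b|^2$ are bounded below by a multiple of $\omega^{p+2}$. By (3)–(5), $|1-\bar ab|$ is bounded above by such a multiple. So $\alpha$, $\beta$ and $\cos\vartheta\ge\beta/2$ are bounded away from zero. Lemma 4 then bounds $k_{\rm CGNR}$ and $k^{(0)}_{\rm GMRES}$ independently of the mesh, even if MGRIT itself diverges.

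### 6.2 Optimality among compact coarse-grid operators

One might hope to beat $m^{1/(p+1)}$ by matching further truncation error terms, or by optimizing the stencil entries. Neither is possible with stencils of bounded width. Say that $\Psi$ has *width $d$* if
$$\mu(\omega)=e^{-is\omega}\,\frac{P(e^{i\omega})}{Q(e^{i\omega})},$$
where $s\in\mathbb Z$, the real polynomials $P$ and $Q$ have degree at most $d$, and $Q(e^{i\omega})\neq0$ at the grid frequencies. The shift and the polynomials may depend on $m$ and on the mesh. Stability is not required. The operator (5) has width $p+1$.

**Theorem 3.** Let $p$ be even, let Assumption 1 hold, and fix $d$. For all $m\ge m_0$, all meshes and all $\Psi$ of width $d$,
$$k_{\rm opt}\gtrsim\min\{N,m^{1/(p+1)}|\log\tau|\}.$$

*Proof.* Let $\epsilon=m^{-1/(p+1)}$. Choose $8d+1$ disjoint closed intervals in some $(0,X)$ such that, on each, the second difference of $|\hat e|\xi^{p+1}$ over the endpoints and midpoint equals $\pi$. This is possible because, for a fixed left endpoint, that difference grows continuously from zero to infinity with the length.

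For $0<\omega\le X\epsilon$ we have $1-|a|=O(\epsilon)$. By Lemma 1, it suffices to find a grid frequency in this range with $|b-a/|a||\ge1/2$.

Suppose that there is none. At all these grid frequencies, $F(\omega)=P(e^{i\omega})\overline{Q(e^{i\omega})}$ is then nonzero. Modulo $2\pi$, its argument is within $\pi/6$ of
$$\psi(\omega)=s\omega+m\operatorname{Im}\log\lambda(\omega)=(s-mc)\omega\pm|\hat e|(\omega/\epsilon)^{p+1}+O(\epsilon^2).$$

By (1), the grid spacing in $\xi=\omega/\epsilon$ tends to zero as $m\to\infty$. We can therefore move each chosen triple by $o(1)$ to three equally spaced grid points. The linear part of $\psi$ has zero second difference, so the second difference of $\psi$ is $\pm\pi+o(1)$. For large $m$, it follows that the two angles between consecutive values of $F$ in a triple have sum at least
$$\pi-4\cdot\frac\pi6-o(1)>\frac\pi4 .$$

Now choose $\theta$ uniformly in $[0,\pi)$. The function $\operatorname{Im}(e^{-i\theta}F)$ has opposite signs at two points with probability $1/\pi$ times the angle between the two values of $F$. Its expected number of sign changes therefore exceeds $(8d+1)/4>2d$. This is impossible for a real trigonometric polynomial of degree at most $d$. ∎

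**Remark 3 (Parallel speed-up).** Suppose that one step with $\Phi$, $\Psi$ or a transpose has unit cost, that $N$ processors are available, and that communication and vector operations are ignored. Consider methods whose iterations each use a bounded number of sweeps, including one on each grid. An iteration then costs $\Theta(m+N)$, while sequential time-stepping costs $n_t=mN$.

For fixed $\tau$, Theorem 3 bounds the total cost below by a multiple of $\min\{n_t,\,m^{1/(p+1)}(m+n_t/m)\}$. The speed-up is therefore $O(n_t^{p/(2p+2)})$. By Theorem 2, CGNR with the operator (5) and $m\asymp\sqrt{n_t}$ attains this order.

## 7 Direct coarse-grid operators

Theorem 1 of [1] leaves open whether a Krylov method can make a direct coarse-grid discretization competitive. Consider
$$\mu(\omega)=R_{\rm C}(-mc\,\ell(\omega)),\qquad R_{\rm C}(z)=e^z+\hat e_{\rm C}z^{p+1}+O(z^{p+2}),\quad\hat e_{\rm C}\ne0,\tag{12}$$
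where $R_{\rm C}$ is the stability function of the coarse-grid Runge–Kutta method.

**Theorem 4.** Let $p$ be odd, let Assumption 1 hold, and let $\Psi$ be given by (12). Suppose that $R_{\rm C}$ is L-stable and that $|R_{\rm C}(ix)|<1$ for real $x\ne0$. Then $H(x)=e^{ix}R_{\rm C}(-ix)$ is a profile. For each fixed $\nu\ge1$, all $m\ge m_0$ and all meshes, (7) holds with $\epsilon=m^{-p}$. For implicit Euler, $\kappa_H=\kappa_*$.

*Proof.* Stability forces $\hat e_{\rm C}(-ix)^{p+1}=-|\hat e_{\rm C}|x^{p+1}$. Hence $\arg(1-H)\to0$ as $x\to0$. As $x\to\infty$, we have $H\sim Ce^{ix}x^{-j}$ for some $C\ne0$ and $j\ge1$. So $H$ spirals into the origin, taking both nonreal and negative values. Thus $H$ is a profile.

Put $x=mc\omega$. Assumption 1 gives $1-|a|^2\gtrsim\min\{1,\epsilon x^{p+1}\}$. For bounded $x$, both $\log a$ and $-mc\,\ell(\omega)$ have the form
$$-ix+O(\epsilon x^{p+1})+i\,O(\epsilon x^{p+2}),$$
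with real remainders. It follows that $1-|a|=O(\epsilon)$ and $\bar ab=H(x)+O(\epsilon)$. With (1), this proves (P2).

We check (P1) in three ranges. For $x\le x_0$, with $x_0$ small and $m$ large, (12) gives
$$1-|b|\asymp x^{p+1},\qquad\log|\bar ab|=O(x^{p+1}),\qquad\arg(\bar ab)=O(x^{p+2}).$$
So $|1-\bar ab|\asymp x^{p+1}$, $\alpha\gtrsim\epsilon$ and $\beta\gtrsim1$. Also $|\tan\vartheta|\lesssim x$, so $|\vartheta|\le\vartheta_H$ if $x_0$ is small enough.

Next, $|\ell(\omega)|\gtrsim\omega$ on $(0,\pi]$ and $R_{\rm C}(z)=O(1/|z|)$. We may therefore fix $X$ such that $|b|\le\sin\vartheta_H$, and hence $|\vartheta|\le\vartheta_H$, for $x\ge X$.

On $[x_0,X]$, the relation $\bar ab=H+O(\epsilon)$ keeps $|b|$ away from one and gives $|\vartheta|\le\vartheta_H+O(\epsilon)$. In the last two ranges we have $1-|a|^2\gtrsim\epsilon$ and $1-|b|^2\gtrsim1$, so $\alpha\gtrsim\epsilon$ and $\beta\gtrsim1$.

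Proposition 1 now applies. For implicit Euler, $H=\overline{H_*}$. ∎

In particular, $k_{\rm opt}\gtrsim\min\{N,m\}$. In the cost model of Remark 3, the speed-up with these operators therefore stays bounded under mesh refinement, for every coarsening factor and every acceleration.

## 8 Conclusions and future outlook

We have determined how much an outer iteration can add to the two-level solvers of [1]. It cannot remove the deterioration at a CFL limit set by oscillatory modes, and it cannot make the direct operators of Section 7 efficient. For strictly damped even-order schemes, it makes the stably biased modified operator a mesh-independent preconditioner. Combined with CGNR, that operator is optimal in order among operators of bounded width. GMRES is slower by a power of $m$ with F-relaxation, and for large $m$ it is not mesh independent with FCF-relaxation.

The results concern worst-case residuals in exact arithmetic. The constants have not been optimized and we report no numerical experiments, so the value of $m$ at which CGNR overtakes GMRES in practice remains to be found. Multilevel cycles, inexact coarse-grid solves and variable wave speeds are not covered. It would also be interesting to know how much is gained by changing $\Psi$ from one iteration to the next.

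## A Proof of Lemma 1: Lower bound for arbitrary acceleration

Work in the block of the given frequency, with indices $0,\dots,N-1$. There $A=I-aZ$ and $B=I-bZ$, transposes become conjugate transposes, and circulants become scalars. After conjugating by the unitary matrix $\operatorname{diag}(e^{ij\arg a})$, we may assume that $1-\eta/4\le a\le1$ and $|1-b|\ge\eta$.

For $k\ge1$, put
$$\xi=8/\eta^2,\qquad J=\lceil4\xi\rceil,\qquad L=(J+4)k .$$
We show that if $N>3L$, then some $v\ne0$ satisfies
$$\|v-Au\|\ge2^{-1/2}a^L\|v\|\quad\text{for all }u\in V_k(v).\tag{13}$$
This suffices. For $k=k_{\rm opt}$, it implies that either $N\le3L$ or $a^L\le\sqrt2\,\tau\le\tau^{3/4}$, and we have $\log(1/a)\le\frac43(1-a)$.

*Step 1: A recurrence satisfied by all corrections.* Let Laurent polynomials in $z$ act as stencils, with $(zu)_j=u_{j-1}$. Put $G=(1-bz)(1-\bar bz^{-1})$. If $v$ is supported in $[0,L]$, we claim that every $u\in V_n(v)$ satisfies
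$$(G^nu)_j=0\quad\text{for }L+1+2n\le j\le N-1-2n.\tag{14}$$
The case $n=0$ is clear. Let $u'$ be one of $u$, $Au$, $A^*u$, $B^{-1}u$ and $B^{-*}u$. For $2\le j\le N-3$, the entry $(Gu')_j$ is a combination of $u_{j-2},\dots,u_{j+2}$ with coefficients independent of $j$. For example, $u'=B^{-1}u$ gives $(Gu')_j=u_j-\bar bu_{j+1}$. Since stencils commute, (14) follows by induction.

*Step 2: A multiple of $G$ that peaks at $z=1$.* Put $s=(2-z-z^{-1})/4$ and $w=4b/(1-b)^2$. Then $|w|\le\xi$, because $|b|\le1+|1-b|$. Define
$$\chi(z)=(1+ws)(1+\bar ws)(1-s)^J .$$
This Laurent polynomial has real coefficients and satisfies $\chi(z)=\chi(1/z)$. The identity
$$(1-bz)(1-bz^{-1})=(1-b)^2(1+ws)$$
and its counterpart for $\bar b$ show that $\chi$ is $G$ times a Laurent polynomial of degree at most $J+1$. Hence (14) gives
$$(\chi^ku)_{2L}=0\quad\text{for all }u\in V_k(v).\tag{15}$$

On the unit circle, $s\in[0,1]$, and so $0\le\chi\le e^{(2\xi-J)s}\le1$. At $z=a$, we have $s=-(1-a)^2/(4a)$ and $\xi|s|\le1/2$. Bernoulli's inequality gives
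$$\chi(a)\ge(1-\xi|s|)^2(1+2\xi|s|)^2\ge1 .$$
Thus $P(z)=z^L\chi(z)^k$ is a real polynomial of degree at most $2L$, with $|P|\le1$ on the circle and $P(a)\ge a^L$.

*Step 3: A vector orthogonal to $AV_k(v)$.* Let $F(z)=z^{L+1}P(z)$, and let $y\in\mathbb R^N$ be the coefficient vector of
$$y(z)=\frac{F(z)-F(a)}{z-a},$$
a polynomial of degree at most $3L$. Then $y_j-ay_{j+1}$ is the coefficient of $z^j$ in $z^{2L}\chi^k$. By (15) and the symmetry of $\chi$, we have $y^\top Au=0$ for all $u\in V_k(v)$.

Choose $v=(y_0,\dots,y_L,0,\dots,0)^\top$. Then $y^\top(v-Au)=\|v\|^2$, so
$$\|v-Au\|\ge\|v\|^2/\|y\| .$$

Let $a<1$. Since $y_j=a^{L-j}P(a)$ for $j\le L$,
$$\|v\|^2=P(a)^2\,\frac{1-a^{2L+2}}{1-a^2}.$$
The Poisson formula and $|F|\le1$ give
$$\|y\|^2=\frac1{2\pi}\int_0^{2\pi}\frac{|F(e^{i\theta})-F(a)|^2}{|e^{i\theta}-a|^2}\,d\theta\le\frac{1-F(a)^2}{1-a^2}\le\frac{1-a^{4L+4}}{1-a^2}.$$
Therefore $\|v\|^2\ge\frac12a^{2L}\|y\|^2$. This inequality extends to $a=1$, because $y$ depends continuously on $a$. This proves (13). ∎

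## B Proof of Lemma 2: GMRES on a finite grid

Norms of functions are taken in $L^2$ of the unit circle, with normalized measure. Put $n=k\lceil\nu+(1+b_0)/(1-b_0)\rceil$ and $n'=n+\nu k$, so that $N\ge4n$. Let $\mathcal R$ be the space of functions $P(z)/(1-bz)^k$ with $\deg P<n'+k$. It contains $(q\circ t_\nu)v$ whenever $q\in\mathcal P_k$ and $v$ is a polynomial of degree less than $n$.

*Step 1: Two estimates in $\mathcal R$.* Let $\psi(z)=(z-\bar b)/(1-bz)$. The space $\mathcal R$ has the Takenaka–Malmquist orthonormal basis
$$z^j\quad(0\le j<n'),\qquad z^{n'}\frac{\sqrt{1-|b|^2}}{1-bz}\,\psi(z)^j\quad(0\le j<k).$$
On the circle, the squared moduli of these functions sum to
$$M(z)=n'+k\,\frac{1-|b|^2}{|1-bz|^2}\le2n .$$
The Cauchy–Schwarz inequality therefore gives
$$|f(\zeta)|^2\le2n\|f\|^2\qquad(f\in\mathcal R,\ |\zeta|=1).\tag{16}$$

Next, let $\Theta=z^{n'}\psi^k$. On the circle $z=e^{i\theta}$, we have $|\Theta|=1$ and $-i\partial_\theta\Theta=M\Theta$. For $f=\sum_jf_jz^j\in\mathcal R$, the function $g=f/\Theta$ has all its poles inside the circle and vanishes at infinity. It thus contains only negative powers of $z$, and
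$$\sum_jj|f_j|^2=\langle-i\partial_\theta f,f\rangle=\langle-i\partial_\theta g,g\rangle+\langle Mf,f\rangle\le2n\|f\|^2 .$$
Since $N\ge4n$, it follows that
$$\sum_{j<N}|f_j|^2\ge\tfrac12\|f\|^2.\tag{17}$$

*Step 2: One residual that is bad for every polynomial.* Let $\rho$ range over the probability measures on the circle, a convex and weak-\* compact set. The integral $\int|q\circ t_\nu|^2d\rho$ is convex in $q$, linear in $\rho$, and continuous in each. By the minimax theorem and the maximum principle, some $\rho$ satisfies
$$\int|q\circ t_\nu|^2\,d\rho\ge e_k^2\quad\text{for all }q\in\mathcal P_k .$$

Let $h_\zeta(z)=n^{-1/2}\sum_{j=0}^{n-1}(\bar\zeta z)^j$. By the Fejér–Riesz theorem, there is a polynomial $v$ of degree less than $n$ with $|v|^2=\int|h_\zeta|^2d\rho(\zeta)$ on the circle. It has norm one. For $f=(q\circ t_\nu)v$, estimate (16) and $h_\zeta(\zeta)=\sqrt n$ give
$$\|f\|^2=\int\|(q\circ t_\nu)h_\zeta\|^2\,d\rho(\zeta)\ge\frac12\int|q(t_\nu(\zeta))|^2\,d\rho(\zeta)\ge\frac12e_k^2 .$$

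Identify $v$ with its coefficient vector. Then $q(t_\nu(Z))v=(f_0,\dots,f_{N-1})^\top$. By (17), this vector has norm at least $e_k/2$. ∎

## C Proof of Lemma 4: Upper bounds

If $f$ is analytic on the closed unit disc, then $f(Z)$ is a compression of multiplication by $f$. Hence $\|f(Z)\|\le\max_{|z|\le1}|f|$. By (6), every disc $K$ lies in the annulus $r_1\le|t|\le r_2$, where $r_1=\alpha_0/2$ and $r_2=2/\beta_0$. The block at $\omega=0$ is the identity, and the point $1$ also lies in this annulus.

Taking $f=t_0$ and $f=1/t_0$ shows that the condition number of $T_0$ is at most $r_2/r_1$. The standard CGNR estimate [16] bounds the relative residual by
$$2\Big(\frac{r_2-r_1}{r_2+r_1}\Big)^k\le2e^{-k\alpha_0\beta_0/2}.$$
This proves the first claim.

For the second, (6) shows that all the discs lie in the annular sector
$$\Sigma=\{t:\ r_1\le|t|\le r_2,\ |\arg t|\le\pi/2+\vartheta_0\}.$$
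Thus $\|q(T_0)\|\le\max_\Sigma|q|$ for every polynomial $q$. Let $\phi$ map the exterior of $\Sigma$ conformally onto $|\phi|>1$, with $\phi(\infty)=\infty$ and $\phi'(\infty)>0$. Put $g=\log|\phi|$ and $\kappa=\kappa(\vartheta_0)$.

Since $\Sigma$ lies in $|t|\le r_2$, we have $g\ge1$ on $|t|=er_2$. The wedge
$$|\arg(-t)|<\pi/2-\vartheta_0,\qquad0<|t|<er_2,$$
does not meet $\Sigma$. The harmonic function $\operatorname{Re}\,(-t/(er_2))^\kappa$ vanishes on its sides and is at most one on its arc. It is therefore at most $g$ in the wedge. Harnack's inequality in $|t|<r_1$ now gives
$$g(0)\ge\frac13\,g(-r_1/2)\ge\frac13\Big(\frac{r_1}{2er_2}\Big)^\kappa=\frac13\Big(\frac{\alpha_0\beta_0}{8e}\Big)^\kappa.\tag{18}$$

Let $F_k$ be the Faber polynomial of $\Sigma$, that is, the polynomial part of $\phi^k$. It is real by symmetry. We use the following classical bound [19]: if a compact set is bounded by a Jordan curve of total rotation $V$, then its Faber polynomials have modulus at most $V/\pi$ on the set.

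The boundary of $\Sigma$ has two circular arcs, two straight sides and four right angles. So $V\le6\pi$, and $|F_k|\le6$ on $\Sigma$. The function $F_k-\phi^k$ is analytic outside $\Sigma$ and vanishes at infinity, so its modulus there is at most $7$. Once $e^{kg(0)}>7$, the polynomial $q=F_k/F_k(0)$ belongs to $\mathcal P_k$ and satisfies
$$\max_\Sigma|q|\le\frac{6}{e^{kg(0)}-7}.$$
This is at most $\tau$ when $kg(0)\ge\log(7+6/\tau)$. The second claim now follows from (18). ∎
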